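# A Sharp Speed Limit for the Equivalence of Equilibrium Propagation and Recurrent Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Scellier and Bengio proved that, in a network with an energy function, the temporal derivatives of Equilibrium Propagation coincide at all times with the error derivatives of Recurrent Backpropagation. In such a network, errors spread by diffusion and need time of order $d^2$ to cross $d$ layers. A network without an energy function can move signals across $d$ layers in time of order $d$.

We determine how much of this speed is compatible with the equivalence. If the two processes agree within $\delta$ at all times, the least time in which an error signal of constant size can cross $d$ layers is of order $d\cdot\min(d,\log(1/\delta))$. The lower bound holds for every stable layered network with bounded rates, of any width and any degree of asymmetry. An explicit network attains it. Among dissipative networks the answer is of order $d\cdot\min(d,1/\delta)$. In particular, the equivalence can hold to polynomial accuracy with a second phase of nearly linear duration, but accuracy $1/d$ already forces a dissipative network back to quadratic time.

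## 1 Introduction

Hinton and McClelland (1988) suggested that neurons could signal errors through the rate of change of their activity. Scellier and Bengio (2017b) gave this idea an exact form. During the second phase of Equilibrium Propagation (Scellier and Bengio, 2017a), the rescaled velocity of each neuron equals the error derivative that Recurrent Backpropagation (Almeida, 1987; Pineda, 1987) would compute in a side network at the same instant. Their theorem assumes an energy function, and they ask about dynamics that have none. They also use it to justify a shorter second phase.

These two matters are linked, because gradient flow on an energy is slow in deep networks. Seely and Gould (2026) contrast the diffusion of errors in predictive coding with the ballistic motion produced by primal-dual dynamics. Forasassi et al. (2026) use momentum to reduce the relaxation time from quadratic to linear in the depth. These methods recover the gradient at the end of the relaxation. We ask whether a fast network can also keep the instant-by-instant identity, at least approximately.

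Section 2 describes the networks we consider. Section 3 recalls the two processes, defines their mismatch, and reviews what is known.

Section 4 contains the main results. Theorem 1 shows that a small mismatch alone limits the speed of error signals. Theorem 2 constructs networks that meet this limit. Together they say that each further digit of accuracy costs a constant number of traversals of the network, until the diffusive time $d^2$ is reached.

Section 5 treats dissipative networks, where each further digit multiplies the time by a constant (Theorem 3).

## 2 Machine Learning Setting

We fix a data point and leave it out of the notation. A network with state $s$ and parameter $\theta$ is given by a smooth vector field $\mu_\theta$ and a smooth cost $C$. For an influence parameter $\beta\ge0$, the state obeys

$$\frac{ds}{dt}=\mu_\theta(s)-\beta\,\frac{\partial C}{\partial s}(s).\tag{1}$$

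We write $S^\beta(\mathrm s,t)$ for the solution started at $\mathrm s$. The first phase has $\beta=0$ and ends at a fixed point $s^0$. The objective is $J=C(s^0)$. Everything below depends only on

$$A:=\frac{\partial\mu_\theta}{\partial s}(s^0),\qquad g:=\frac{\partial C}{\partial s}(s^0).$$

The energy-based case is $\mu_\theta=-\partial E_\theta/\partial s$, for which $A$ is symmetric.

The neurons are divided into layers $0,1,2,\dots$, numbered from the output. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We call $(A,g)$ a *layered network* if:

- $A_{ij}=0$ whenever the layers of $i$ and $j$ differ by more than one;
- $\|A\|\le1$, which fixes the unit of time;
- every eigenvalue of $A$ has negative real part;
- $g$ is supported in layer $0$, and $|g|=1$.

Layers may have any finite width and any lateral connections. For an integer $d\ge1$, let $P_d$ be the coordinate projection onto the layers numbered $d$ or more. These layers may be merged into one without affecting any statement. Throughout, $c$ and $K$ denote positive absolute constants, which may change from line to line.

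### 2.1 Example: Leaky Integrators

Every layered network arises from a standard neuron model. Take

$$\mu_\theta(s)=(I+A)\tanh(s)-s+b,\qquad C(s)=\tfrac12(1+g\cdot s)^2,$$

at bias $b=0$ and fixed point $s^0=0$. After an orthogonal change of basis in layer $0$, applied to $(A,g)$, the cost involves a single output neuron. It therefore suffices to specify our examples by the pair $(A,g)$.

## 3 Error Derivatives and Temporal Derivatives

### 3.1 The Two Processes

Following Scellier and Bengio (2017b), define the *error derivatives* and the *temporal derivatives* by

$$\overline S_t:=\frac{\partial}{\partial \mathrm s}C\big(S^0(\mathrm s,t)\big)\Big|_{\mathrm s=s^0},\qquad 
\widetilde S_t:=-\lim_{\beta\to0}\frac1\beta\frac{\partial S^\beta}{\partial t}(s^0,t).$$

For a general vector field they are given by (Scellier et al., 2018)

$$\overline S_t=e^{tA^\top}g,\qquad \widetilde S_t=e^{tA}g.\tag{2}$$

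Indeed, the free flow has Jacobian $e^{tA}$ at $s^0$, and $\xi_t=\partial_\beta S^\beta(s^0,t)|_{\beta=0}$ solves $\xi'=A\xi-g$ with $\xi_0=0$. When $A$ is symmetric, the two processes in Eq. 2 are equal. This is the equivalence theorem.

Learning uses their integrals. For a bias $b$ added to the vector field, the true gradient and the estimate from a second phase of duration $t$ are

$$\frac{\partial J}{\partial b}=\int_0^\infty\overline S_u\,du,\qquad \widetilde\Theta_t=\int_0^t\widetilde S_u\,du .$$

For other parameters of the vector field, both integrals are multiplied by $(\partial\mu_\theta/\partial\theta)^\top$. Parameters acting only on layers $d$ and beyond thus learn through $P_d\widetilde S_t$.

### 3.2 Mismatch and Arrival Time

The *mismatch* of a layered network is $\sup_{t\ge0}|\widetilde S_t-\overline S_t|$. Its *arrival time* at depth $d$ is

$$\inf\{t\ge0:\ |P_d\widetilde S_t|\ge1/100\}.$$

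The threshold $1/100$ is a convenience. Our bounds on $|P_d\widetilde S_t|$ apply to any threshold.

We ask more of our examples than a small mismatch and an early arrival. A layered network *reaches depth $d$ in time $T$ with accuracy $\delta$* if, for all $t\ge0$ and for both $S=\widetilde S$ and $S=\overline S$,

$$|\widetilde S_t-\overline S_t|\le\delta\min\big(1,|\overline S_t|\big),\qquad |S_t|\le2e^{-t/T},\qquad \Big|P_d\int_0^\infty S_u\,du\Big|\ge\frac T5 .\tag{3}$$

Such a network has mismatch at most $\delta$. Its arrival time is at most $5T$, since otherwise the last integral would have norm at most $T/20+2e^{-5}T<T/5$. Eq. 3 also gives

$$\Big|\widetilde\Theta_t-\frac{\partial J}{\partial b}\Big|\le2T\big(\delta+e^{-t/T}\big)\le10\big(\delta+e^{-t/T}\big)\Big|P_d\frac{\partial J}{\partial b}\Big| .$$

So, for small $\delta$, a second phase lasting a few multiples of $T$ yields an accurate gradient in the deep layers.

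### 3.3 What Is Known

For symmetric $A$, the argument of Carne (1985) and Varopoulos (1985) bounds $|P_de^{tA}g|$ by a Gaussian tail, and the arrival time is at least $cd^2$. This bound has been extended under structural assumptions on the whole generator, such as a decomposition into cycles (Mathieu, 2006). Coulhon and Sikora (2008) study such bounds for semigroups that are bounded in complex time.

For asymmetric $A$, Scellier et al. (2018) relate the bias of Equilibrium Propagation to the asymmetry of the Jacobian. Laborieux and Zenke (2023) reduce the bias by penalizing this asymmetry, and Scurria et al. (2026) remove it by changing the dynamics of the second phase. Ernoult et al. (2019) prove a discrete-time version of the equivalence for symmetric Jacobians.

A small mismatch is a much weaker condition than symmetry. It concerns one pair of trajectories and allows $\|A-A^\top\|$ to be of order one. To our knowledge, no earlier result bounds the speed of propagation in terms of the mismatch.

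## 4 Accurate Temporal Derivatives Travel Slowly

For $d\ge1$ and $0\le\delta\le1/2$, set

$$B:=\min\big(d,\log(1/\delta)\big),$$

with $B=d$ when $\delta=0$.

### 4.1 The Speed Limit

**Theorem 1 (Speed Limit).** *Every layered network with mismatch at most $\delta$ satisfies*

$$|P_d\widetilde S_t|\le9\exp\left(-\frac{dB}{720\,(t+d)}\right)\qquad\text{for all }t\ge0.\tag{4}$$

*The same bound holds for $\overline S_t$.*

The proof is in Appendix A. For $\delta\le e^{-d}$, Eq. 4 is the Gaussian bound of the symmetric case. For larger $\delta$, it says that signals of constant size move at most $K/\log(1/\delta)$ layers per unit time.

The idea is as follows. The product $\widetilde S_t\cdot\overline S_u$ depends only on $t+u$. If the two processes are close, this Hankel kernel is nearly positive semidefinite, as it would be for a symmetric matrix. Carne's argument would now use the spectral theorem, which is not available. We replace it by a sum-of-squares identity with controlled coefficients. The polynomials involved have degree up to order $B^2$, and the key point is that their coefficients stay below $e^{cB}$.

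### 4.2 The Limit Is Attained

One might expect that a sufficiently accurate match forces diffusion, and that the logarithm in Theorem 1 is a loss in the proof. The next theorem shows that it is not.

**Theorem 2 (Fast and Accurate Networks).** *For every $d\ge1$, $\delta\in[0,1/2]$ and $T\ge KdB$, there is a layered network with at most $Kd^2$ neurons that reaches depth $d$ in time $T$ with accuracy $\delta$. It also satisfies*

$$|P_d\widetilde S_t|\ge c\exp\left(-K\frac{dB}{t}\right)\qquad\text{for }Kd\le t\le T.\tag{5}$$

The proof is in Appendix B. Eq. 5 matches Eq. 4 up to the constants, so Theorem 1 is sharp in depth, time and accuracy simultaneously. For example, a network can obey the equivalence with relative error $d^{-100}$ at every instant and have $T=O(d\log d)$. A network that obeys it exactly needs $T\ge cd^2$.

The construction starts from a symmetric system at a saddle point, which has a stable trajectory that crosses the layers quickly. A relay of small amplitude supplies a reference copy of that trajectory. A bank of amplifiers, almost silent as long as the system follows the reference, removes the instability. A transposed relay does the same for the error derivatives. All three devices are strongly asymmetric, but their activity stays below $\delta$.

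## 5 Dissipative Networks

A layered network is *dissipative* if $A+A^\top$ is negative semidefinite, so that the linearized dynamics never increases the norm of a perturbation. This class contains gradient flows at a minimum, with arbitrary antisymmetric couplings added. In suitable coordinates it contains damped inertial dynamics, the continuous-time form of momentum (Polyak, 1964).

**Theorem 3 (Dissipative Networks).** *Let $d\ge1$ and $\delta\in[0,1/2]$. Every dissipative layered network with mismatch at most $\delta$ satisfies*

$$|P_d\widetilde S_t|^2+|P_d\overline S_t|^2\le\frac{4t}{d^2}+\frac{8\delta t}{d}\qquad\text{for all }t\ge0.\tag{6}$$

*Conversely, for every $T\ge Kd\min(d,1/\delta)$, some dissipative layered network reaches depth $d$ in time $T$ with accuracy $\delta$.*

**Corollary 4 (Optimal Arrival Times).** *Up to absolute constant factors, uniformly in $d\ge1$ and $\delta\in[0,1/2]$, the least arrival time at depth $d$ is as follows.*

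| Class of layered networks | Least arrival time |
|---|---|
| Energy-based | $d^2$ |
| Dissipative, mismatch at most $\delta$ | $d\cdot\min(d,\,1/\delta)$ |
| Arbitrary, mismatch at most $\delta$ | $d\cdot\min(d,\,\log(1/\delta))$ |

Both results are proved in Appendix C. In a dissipative network, a large speedup by a factor $k$ over diffusion costs a mismatch of order $k/d$. In any network, an arrival time linear in $d$ costs a mismatch bounded away from zero as $d$ grows.

It matters that the mismatch counts every state variable, as the equivalence theorem does. Appendix C gives a network with arrival time $O(d)$ in which half of the neurons satisfy $\widetilde S_t=\overline S_t$ exactly and the other half satisfy $\widetilde S_t=-\overline S_t$. So the speed limit can be avoided by a second population that follows a different code. Theorem 1 shows that some departure from the common code is necessary.

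## 6 Conclusion

We have found the optimal trade-off between the accuracy of the equivalence and the duration of the second phase. Giving up the energy function gains nothing in the order of the arrival time if the equivalence is kept exactly. It gains almost a full factor of $d$ if a polynomially small error is tolerated. Once that error is below $1/d$, any gain requires dynamics that are not dissipative.

The results have several limitations. Like the equivalence theorem, they concern noiseless dynamics in the limit $\beta\to0$, started at the free fixed point. The network of Theorem 2 is designed to establish sharpness. It uses lateral connections and amplifiers with gain polynomial in $1/\delta$, and we do not claim that learning would find or preserve it. The constants have not been optimized. Finally, we do not know the optimal trade-off when perturbations may grow transiently by at most a fixed factor.

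## References

L. B. Almeida. A learning rule for asynchronous perceptrons with feedback in a combinatorial environment. *IEEE First International Conference on Neural Networks*, 1987.

T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.*, 109, 1985.

T. Coulhon and A. Sikora. Gaussian heat kernel upper bounds via Phragmén–Lindelöf theorem. *Proc. London Math. Soc.*, 2008. arXiv:math/0609429.

E. B. Davies. Large deviations for heat kernels on graphs. *J. London Math. Soc.*, 47, 1993.

M. Ernoult, J. Grollier, D. Querlioz, Y. Bengio and B. Scellier. Updates of Equilibrium Prop match gradients of Backprop Through Time in an RNN with static input. arXiv:1905.13633, 2019.

M. Forasassi, C. Qi and T. Salvatori. Scaling predictive coding to large language models. arXiv:2612.49276, 2026.

D. A. Herrero. Normal limits of nilpotent operators. *Indiana Univ. Math. J.*, 23, 1974.

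G. E. Hinton and J. L. McClelland. Learning representations by recirculation. *Neural Information Processing Systems*, 1988.

A. Laborieux and F. Zenke. Improving equilibrium propagation without weight symmetry through Jacobian homeostasis. arXiv:2309.02214, 2023.

P. Mathieu. Carne–Varopoulos bounds for centered random walks. *Ann. Probab.*, 2006. arXiv:math/0509257.

D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Math.*, 14, 1976.

F. J. Pineda. Generalization of back-propagation to recurrent neural networks. *Phys. Rev. Lett.*, 59, 1987.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 4, 1964.

B. Scellier and Y. Bengio. Equilibrium propagation: bridging the gap between energy-based models and backpropagation. *Front. Comput. Neurosci.*, 11, 2017a.

B. Scellier and Y. Bengio. Equivalence of Equilibrium Propagation and Recurrent Backpropagation. arXiv:1711.08416, 2017b.

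B. Scellier, A. Goyal, J. Binas, T. Mesnard and Y. Bengio. Generalization of Equilibrium Propagation to vector field dynamics. arXiv:1808.04873, 2018.

A. E. Scurria, D. Vanden Abeele, B. M. Mognetti and S. Massar. Equilibrium Propagation for non-conservative systems. arXiv:2602.03670, 2026.

J. Seely and J. Gould. Augmented Lagrangian predictive coding. arXiv:2605.31022, 2026.

G. Szegő. *Orthogonal Polynomials*. 4th edition, American Mathematical Society, 1975.

N. Th. Varopoulos. Long range estimates for Markov chains. *Bull. Sci. Math.*, 109, 1985.

# Appendix

## A Speed Limit - Proof

Write $x_t=e^{tA}g$ and $y_t=e^{tA^\top}g$. Replacing $A$ by $A^\top$ exchanges them, so it is enough to bound $x_t$. By increasing $\delta$ if necessary, we may assume $\delta=e^{-B}\in(0,1/2]$.

We begin with two elementary bounds. Since $P_dA^kg=0$ for $k<d$,

$$|P_dx_t|\le\sum_{k\ge d}\frac{t^k}{k!}\le\Big(\frac{et}{d}\Big)^d\qquad(0\le t\le d).\tag{7}$$

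Next, $M=\sup_t|x_t|$ is finite by stability. From $x_t\cdot y_t=g\cdot x_{2t}$ we get $|x_t|^2\le|x_{2t}|+\delta|x_t|$. Hence $M^2\le(1+\delta)M$, and

$$|x_t|\le2\qquad(t\ge0).\tag{8}$$

Fix a time step $\tau\ge0$. For a real polynomial $p=\sum_jp_jX^j$, define

$$\|p\|_1=\sum_j|p_j|,\quad x(p)=\sum_jp_jx_{j\tau},\quad y(p)=\sum_jp_jy_{j\tau},\quad \langle p\rangle=g\cdot x(p).$$

Then $\langle1\rangle=1$ and $\langle p^2\rangle=x(p)\cdot y(p)$. Moreover $|x(p)|\le2\|p\|_1$ and $|x(p)-y(p)|\le\delta\|p\|_1$.

**Lemma 5 (Approximate Positivity).** *For every real polynomial $q$,*

$$\langle q^2\rangle\ge-\tfrac14\delta^2\|q\|_1^2,\qquad\langle(1-X^2)q^2\rangle\ge-5\delta\|q\|_1^2 .$$

*Proof.* The first inequality follows from $x\cdot y\ge-|x-y|^2/4$.

For the second, assume $\|q\|_1=1$ and put $a_j=\langle X^{2j}q^2\rangle$, so that $|a_j|\le2$. The first inequality, applied to $X^j(1-X^2)q$, gives $a_j-2a_{j+1}+a_{j+2}\ge-\delta^2$. Summing twice,

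$$4\ge a_k-a_0\ge k(a_1-a_0)-\tfrac12\delta^2k(k-1).$$

With $k=\lceil1/\delta\rceil$ this yields $a_1-a_0\le4\delta+\delta/2$. ∎

**Lemma 6 (Approximate Spectral Bound).** *Let $p$ be a real polynomial of degree at most $n$, where $n\ge1$, with $|p|\le1$ on $[-1,1]$. Put $\Lambda=2+\|p\|_1^2$. Then*

$$|x(p)|^2\le2+56\,\delta\,n^4\Lambda^2 .$$

*Proof.* We follow the classical proof of the Lukács representation (Szegő, 1975, §1.21) and keep track of the coefficients.

The polynomial $f=2-p^2$ takes values in $[1,2]$ on $[-1,1]$. By the Fejér–Riesz theorem (Szegő, 1975, §1.2), there is a real polynomial $Q=\sum_kc_kw^k$ of degree at most $2n$, with no zero in the closed unit disc, such that $|Q(e^{i\vartheta})|^2=f(\cos\vartheta)$. The maximum principle, applied to $Q$ and to $1/Q$, gives

$$1\le|Q(w)|\le\sqrt2\qquad(|w|\le1).\tag{9}$$

Let $\mathsf T_k$ and $\mathsf U_k$ be the Chebyshev polynomials of the first and second kind. Set $q_1=\sum_kc_k\mathsf T_k$ and $q_2=\sum_{k\ge1}c_k\mathsf U_{k-1}$. For $X=(w+w^{-1})/2$ we have

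$$Q(w^{\pm1})=q_1(X)\pm\frac{w-w^{-1}}2\,q_2(X),\qquad\Big(\frac{w-w^{-1}}2\Big)^2=X^2-1 .$$

The identity $Q(w)Q(w^{-1})=f(X)$ holds for $|w|=1$, hence for all $w\neq0$. Therefore

$$2-p^2=q_1^2+(1-X^2)q_2^2 .\tag{10}$$

Now take a complex $X$ with $|X|=1$, and choose the corresponding $w$ with $|w|\le1$. By Eq. 9, $|Q(w)|\le\Lambda$ and $|Q(w^{-1})|\le|f(X)|\le\Lambda$. It follows that

$$|q_1(X)|\le\Lambda,\qquad|(1-X^2)q_2(X)|\le\sqrt2\,\Lambda .$$

By Cauchy's estimate, the same bounds hold for every coefficient of $q_1$ and of $(1-X^2)q_2$, respectively. Each of the at most $2n$ coefficients of $q_2$ is a sum of at most $n$ coefficients of $(1-X^2)q_2$. Thus $\|q_1\|_1$ and $\|q_2\|_1$ are both at most $3n^2\Lambda$.

Applying Lemma 5 to Eq. 10 gives $\langle p^2\rangle\le2+54\,\delta n^4\Lambda^2$. Finally,

$$|x(p)|^2=\langle p^2\rangle+x(p)\cdot\big(x(p)-y(p)\big)\le\langle p^2\rangle+2\delta\|p\|_1^2 .\qquad∎$$

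*Proof of Theorem 1.* If $dB/(t+d)<360$, then Eq. 4 follows from Eq. 8. Otherwise set

$$m=\lfloor B/20\rfloor,\qquad n=\lceil8m(t+d)/d\rceil,\qquad\tau=t/n .$$

Then $m\ge B/40$ and $m\tau\le d/8$. Also

$$8m\le n\le9m(t+d)/d\le mB/40\le m^2 .$$

We use the Chebyshev approximation of a monomial (Newman and Rivlin, 1976; Carne, 1985). If $\xi$ is a sum of $n$ independent uniform signs, then $X^n=\mathbb E\,\mathsf T_{|\xi|}(X)$. Define

$$r=\mathbb E\big[\mathsf T_{|\xi|}\,\mathbf 1_{|\xi|\le m}\big],\qquad\varepsilon=2e^{-m^2/(2n)} .$$

Hoeffding's inequality gives $|X^n-r|\le\varepsilon$ on $[-1,1]$. The polynomial $r$ has degree at most $m$. Since $\|\mathsf T_k\|_1\le(1+\sqrt2)^k$, it satisfies $\|r\|_1\le e^m$.

Apply Lemma 6 to $p=(X^n-r)/\varepsilon$. As $m^2/(2n)\le m/16$, we have $\|p\|_1\le e^{2m}$ and $\Lambda\le2e^{4m}$. Moreover $\delta\le e^{-20m}$ and $n^4\le m^8\le e^{8m}$. Hence

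$$|x(p)|^2\le2+224\,e^{-4m}\le16 .$$

The vector $x(r)$ involves only times up to $d/8$. By Eq. 7 and $d\ge20m$,

$$|P_dx(r)|\le e^m(e/8)^d\le e^{m-d}\le e^{-19m}.$$

Since $x_t=\varepsilon\,x(p)+x(r)$, we conclude that

$$|P_dx_t|\le4\varepsilon+e^{-19m}\le9e^{-m^2/(2n)}.$$

It remains to note that $\dfrac{m^2}{2n}\ge\dfrac{md}{18(t+d)}\ge\dfrac{dB}{720(t+d)}$. ∎

## B Fast and Accurate Networks - Proof

The letters $m$, $n$, $r$ and $\varepsilon$ take new meanings in this appendix.

### B.1 A Ring of Sites

Let $N=24d$. For $k\in\mathbb Z/N\mathbb Z$, let $|k|\le12d$ be the distance from $k$ to $0$. Place site $k$ in layer $\max(0,|k|-5d)$. Define

$$(Du)(k)=\tfrac12\big(u(k+1)-u(k)\big),\qquad\Delta=D^\top D,\qquad W=I-\Delta .$$

These matrices commute with each other and with $D^\top$, and $\|D\|\le1$. The matrix $W$ is the random walk with steps $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$. The kernel of $\Delta$ consists of the constant vectors, and its other eigenvalues are at least $\sin^2(\pi/N)\ge1/(144d^2)$.

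Let $u_0$ be the unit vector proportional to $(3d-|k|)_+$, and let $\bar u$ be its projection on the constants. Before normalization, this vector has sum $9d^2$ and squared norm $18d^3+d$. There are $12d+1$ sites in layers $d$ and beyond. Consequently

$$\|u_0\|_\infty\le d^{-1/2},\quad\|Du_0\|_\infty\le d^{-3/2},\quad|Du_0|\le1/d,\quad|P_d\bar u|\ge1/4 .\tag{11}$$

Both $u_0$ and $Du_0$ vanish for $|k|>3d$.

### B.2 A Fast Trajectory at a Saddle Point

Fix a real number $m\in[1,d]$ and put $\gamma=m/d$. With two neurons per site, define the symmetric matrix

$$H=\begin{pmatrix}0&D^\top\\ D&2\gamma I\end{pmatrix},\qquad\|H\|\le3 .$$

This is a shifted lattice Dirac operator, and half of its eigenvalues are positive. To describe the other half, let

$$G(p)=1+\gamma-\sqrt{1+\gamma^2-p},\qquad R(p)=\frac1{\gamma+\sqrt{1+\gamma^2-p}}=\frac1{1+2\gamma-G(p)} .$$

The Taylor series of $G$ at $0$ converges for $|p|<1+\gamma^2$ and has nonnegative coefficients. The last formula shows that the same is true of $R$. Since $G(1)=1$, the function $G$ is a probability generating function.

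Define $\Psi u=(u,\,-R(W)Du)$. With $\Sigma=(\gamma^2I+\Delta)^{1/2}$, we have $G(W)-I=\gamma I-\Sigma$ and $R(W)=(\gamma I+\Sigma)^{-1}$. Thus $\Delta R(W)=\Sigma-\gamma I$ and $I-2\gamma R(W)=(\Sigma-\gamma I)R(W)$, which give

$$(I+H)\Psi=\Psi\,G(W).\tag{12}$$

Note also that $\|R(W)D\|\le1$ and $\|R(W)\|\le1/(2\gamma)$. The trajectory we want the network to follow is

$$z^*_t=\Psi u_t,\qquad u_t=e^{t(G(W)-I)}u_0 .$$

By Eq. 11, the second component of $z^*_t$ has norm at most $1/(2m)$.

**Lemma 7 (Speed of the Trajectory).** *We have $1/4\le|u_t|\le1$ for all $t\ge0$, and*

$$\Big|\lambda\int_0^\infty e^{-\lambda t}u_t\,dt-\bar u\Big|\le432\,\lambda md\qquad(\lambda>0),\tag{13}$$

$$|P_du_t|\ge\tfrac1{32}\exp(-1152\,md/t)\qquad(t\ge96d).\tag{14}$$

*The same holds if $G$ is replaced by $G(p)=p$, with $m=d$ and $\gamma=1$.*

*Proof.* The matrix $I-G(W)$ is symmetric and vanishes on the constants. Its other eigenvalues are at least

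$$\sqrt{\gamma^2+1/(144d^2)}-\gamma\ge\frac1{432\,\gamma d^2}=\frac1{432\,md}.$$

This gives the norm bounds and Eq. 13.

For Eq. 14, write $u_t=\mathbb E[W^{\nu}]u_0$, where $\nu$ has generating function $e^{t(G(p)-1)}$. Its mean is $tG'(1)\ge t/(2\gamma)$ and its variance is $t(G'(1)+G''(1))\le t/\gamma^3$. By Chebyshev's inequality, when $t\ge96d$, we have $\nu\ge t/(4\gamma)\ge N$ with probability at least $1/2$.

On $\mathbb Z$, the probability that the walk moves by $k$ in $j$ steps, for $0\le k\le j/2$, is

$$4^{-j}\binom{2j}{j+k}\ge\frac{(1-k/j)^k}{2\sqrt j}\ge\frac{e^{-2k^2/j}}{2\sqrt j}.$$

So for $N\le j\le N^2$, every entry of $W^j$ is at least $e^{-N^2/(2j)}/(2N)$. The smallest entry of $W^j$ is nondecreasing in $j$. Hence for all $j\ge N$, every entry is at least $e^{-N^2/(2j)}/(4N)$. Therefore $u_t\ge\frac18e^{-2\gamma N^2/t}\,\bar u$ coordinatewise, and Eq. 14 follows from Eq. 11.

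For $G(p)=p$, the same bounds on the eigenvalues, the mean and the variance hold. ∎

### B.3 The Relay

The vector $z^*_0$ is not supported in layer $0$. We now generate a nearby trajectory from an initial condition that is. Put $\varepsilon=e^{-m/32}$.

**Lemma 8 (Relay).** *There is a system of at most $Kd^2$ neurons, arranged in layers, with a matrix $F$, an initial state $q^0$ and a linear readout $\Pi$ into the space of $H$, such that:*

1. *$F$ couples only equal or adjacent layers, $\Pi$ preserves layers, and $q^0$ is supported in layer $0$;*
2. *$\|F\|$, $\|\Pi\|$, $|q^0|$ and $\sup_{t\ge0}\|e^{tF}\|$ are at most $K$;*
3. *the trajectory $z_t=\Pi e^{tF}q^0$ satisfies*

$$\sup_{t\ge0}|z_t-z^*_t|\le K\varepsilon,\qquad\int_0^\infty|z_t'-Hz_t|\,dt\le K\varepsilon .$$

*Proof.* **Construction.** For $\ell\in\mathbb Z$, let $\chi_\ell$ equal $1$ for $\ell\le4d+1$, equal $0$ for $\ell\ge5d+1$, and be linear in between. Take registers $q_0,\dots,q_{12d}\in\mathbb R^N$, and put all of $q_\ell$ in layer $\max(0,\ell-5d)$. Set

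$$(Fq)_\ell=G(W)\,q_{\max(\ell-1,0)}-q_\ell,\qquad q^0_\ell=\chi_\ell\,u_0,\qquad(\Pi q)(k)=(\Psi q_{|k|})(k).$$

Property 1 holds by inspection.

**Norms.** Define

$$|u|_V^2=|u|^2+d^2|Du|^2,\qquad|q|_*^2=|q_0|_V^2+\frac1{12d}\sum_{\ell=1}^{12d}|q_\ell|_V^2 .$$

We take as neurons the coordinates in a $|\cdot|_*$-orthonormal basis of each register. This preserves property 1 and makes $|\cdot|_*$ the Euclidean norm. By Eq. 11, $|q^0|_*\le2$.

The matrices $G(W)$ and $R(W)D$ are contractions that commute with $D$, so they are contractions for $|\cdot|_V$. Since

$$\big((I+F)^jq\big)_\ell=G(W)^jq_{\max(\ell-j,0)},$$

we get $\|(I+F)^j\|\le\sqrt2$ for all $j$. With the Poisson weights $\pi_t(j)=e^{-t}t^j/j!$, we have $e^{tF}=\sum_j\pi_t(j)(I+F)^j$. This bounds $\|F\|$ and $\|e^{tF}\|$.

For any $u$,

$$\|u\|_\infty\le N^{-1/2}|u|+2N^{1/2}|Du|\le Kd^{-1/2}|u|_V .$$

Applying this to $u$ and to $R(W)Du$ gives $|(\Psi u)(k)|\le Kd^{-1/2}|u|_V$. Each register is read by at most two sites, so $\|\Pi\|\le K$. This proves property 2.

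**A tail bound.** Let $w_j=\Psi G(W)^ju_0$. By Eq. 12, $w_{j+1}=(I+H)w_j$. Let $Q$ be the projection onto the sites with $|k|\ge4d$. We claim that

$$|Qw_j|\le14\,\varepsilon\qquad(0\le j\le8d).\tag{15}$$

Put $\alpha=\gamma/16$ and $p=(1+\cosh\alpha)/2\le1+\gamma^2/256$. The probability that the walk $W$ is displaced by $d$ or more after $i$ steps is at most $2e^{-\alpha d}p^i$. So if $f$ has nonnegative Taylor coefficients and $v$ vanishes for $|k|>3d$, then

$$|(f(W)v)(k)|\le2e^{-\alpha d}f(p)\,\|v\|_\infty\qquad(|k|\ge4d).$$

Here $e^{-\alpha d}=e^{-m/16}$. Also $G(p)\le1+\gamma/256$, so $G(p)^j\le e^{m/32}$, and $R(p)\le1/\gamma\le d$. Take $(f,v)=(G^j,u_0)$ and $(f,v)=(RG^j,Du_0)$. By Eq. 11, each coordinate of $Qw_j$ is at most $2d^{-1/2}\varepsilon$ in absolute value. There are at most $48d$ coordinates, which proves Eq. 15.

**The trajectory.** Let $X_j$ be multiplication by $\chi_{|k|-j}$ at site $k$. Then

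$$z_t=\sum_j\pi_t(j)X_jw_j,\qquad z^*_t=\sum_j\pi_t(j)w_j .$$

We have $X_j=I$ for $j\ge8d$, and $I-X_j=(I-X_j)Q$ for all $j$. Eq. 15 therefore gives $|z_t-z^*_t|\le14\varepsilon$.

Differentiating the Poisson weights, we obtain

$$z_t'-Hz_t=\sum_j\pi_t(j)\Big((X_{j+1}-X_j)w_{j+1}+(X_jH-HX_j)w_j\Big).$$

The terms with $j\ge8d$ vanish. The matrices $X_{j+1}-X_j$ and $X_jH-HX_j$ have norm at most $1/d$, because $\chi$ has slope at most $1/d$. Both are unchanged by right multiplication by $Q$. Since $\int_0^\infty\pi_t(j)\,dt=1$,

$$\int_0^\infty|z_t'-Hz_t|\,dt\le8d\cdot\frac2d\cdot14\,\varepsilon .\qquad∎$$

### B.4 The Amplifiers

We need a strongly stable matrix that almost annihilates one vector, and whose transpose almost annihilates the same vector. The lemma below is a finite, explicit instance of the fact that nilpotent operators can approximate normal ones (Herrero, 1974).

**Lemma 9 (Silent Stabilizer).** *Let $r\ge0$ be an integer, $\sigma=2^{-r}$ and $n=2r+2$. There are a real $2n\times2n$ matrix $Y$, a unit vector $\mathbf e$, and vectors $\mathbf a,\mathbf b$ of norm $8$ orthogonal to $\mathbf e$, such that*

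$$Y\mathbf e=\sigma\mathbf a,\qquad Y^\top\mathbf e=\sigma\mathbf b,\qquad\|Y\|\le32,\qquad\|e^{tY}\|\le6^ne^{-4t}\quad(t\ge0).$$

*Proof.* Let $\omega=e^{2\pi i/n}$. On $\mathbb C^n$, with indices modulo $n$, define

$$Z\mathbf e_j=\omega^j\mathbf e_j+h_j\mathbf e_{j+1},\qquad h_0=\sigma,\quad h_1=\dots=h_{n-2}=2,\quad h_{n-1}=-\sigma .$$

Then $\|Z\|\le3$ and $\prod_jh_j=-1$. The characteristic polynomial is $\prod_j(\lambda-\omega^j)-\prod_jh_j=\lambda^n$, so $Z^n=0$. For $Y=8(Z-I)$,

$$\|e^{tY}\|\le e^{-8t}\sum_{k<n}\frac{(24t)^k}{k!}\le6^ne^{-4t}.$$

Identify $\mathbb C^n$ with $\mathbb R^{2n}$, so that the adjoint becomes the transpose. Take $\mathbf e=\mathbf e_0$, $\mathbf a=8\mathbf e_1$ and $\mathbf b=-8\mathbf e_{n-1}$. ∎

### B.5 Assembling the Network

Let $r\ge0$ be the largest integer with $72^r\varepsilon\le1$. Then

$$6^n\varepsilon\le36\,\sigma,\qquad\sigma\le2e^{-m/200}.\tag{16}$$

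Let $M=Y\otimes I+I\otimes H$, where each coordinate keeps the layer of its site. Since $e^{tM}=e^{tY}\otimes e^{tH}$, we have $\|e^{tM}\|\le6^ne^{-t}$. Write $\mathbf a\otimes\Pi$ for the map $q\mapsto\mathbf a\otimes\Pi q$, and define

$$A_0=\begin{pmatrix}F&0&0\\-\mathbf a\otimes\Pi&M&0\\0&-(\mathbf b\otimes\Pi)^\top&F^\top\end{pmatrix},\qquad g_0=\begin{pmatrix}\sigma q^0\\ \mathbf e\otimes z_0\\ \sigma q^0\end{pmatrix}.$$

The matrix $A_0$ couples only equal or adjacent layers. It has norm at most $K$ and size at most $Kd^2$. It is block triangular, so its eigenvalues have nonpositive real part. The vector $g_0$ is supported in layer $0$.

**Lemma 10 (Both Processes Follow the Trajectory).** *For all $t\ge0$, both $e^{tA_0}g_0$ and $e^{tA_0^\top}g_0$ are within $\kappa:=Ke^{-m/200}$ of $(0,\ \mathbf e\otimes z^*_t,\ 0)$.*

*Proof.* Write

$$e^{tA_0}g_0=\big(\sigma e^{tF}q^0,\ \ \mathbf e\otimes z_t+\zeta_t,\ \ \eta_t\big).$$

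The first block sends $-\sigma\mathbf a\otimes z_t$ into the second. This cancels the first term of

$$M(\mathbf e\otimes z_t)=\sigma\mathbf a\otimes z_t+\mathbf e\otimes Hz_t .$$

Hence $\zeta_t'=M\zeta_t-\mathbf e\otimes(z_t'-Hz_t)$ with $\zeta_0=0$. By variation of constants, Lemma 8 and Eq. 16,

$$\sup_t|\zeta_t|+\int_0^\infty|\zeta_t|\,dt\le K6^n\varepsilon\le K\sigma .$$

Since $\mathbf b\perp\mathbf e$, the third block obeys $\eta_t'=F^\top\eta_t-(\mathbf b\otimes\Pi)^\top\zeta_t$ with $\eta_0=\sigma q^0$. The semigroup of $F^\top$ is bounded, so $|\eta_t|\le K\sigma$. The first block also has norm at most $K\sigma$, and $|z_t-z^*_t|\le K\varepsilon$. This proves the claim for $A_0$.

After exchanging the first and third blocks, $A_0^\top$ has the same form as $A_0$, with $(Y,\mathbf a,\mathbf b)$ replaced by $(Y^\top,\mathbf b,\mathbf a)$. The exchange fixes $g_0$, so the same argument applies. ∎

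*Proof of Theorem 2.* Put $m=m_0+200\log(1/\delta)$, where $m_0\ge1000$ is an absolute constant large enough that

$$\kappa\le\frac{\delta}{1000}\qquad\text{and}\qquad\kappa\le\frac1{64}e^{-m/400}.$$

Suppose first that $m\le d$. Then $B=\log(1/\delta)$ and $m\le KB$. Choose an absolute constant $\Gamma\ge\max(2,2\|A_0\|)$, and set

$$A=\frac{A_0}{\Gamma}-\frac IT,\qquad g=\frac{g_0}{|g_0|}.\tag{17}$$

For $T\ge2$ this is a layered network. Its two processes are those of Lemma 10 at time $t/\Gamma$, multiplied by $e^{-t/T}/|g_0|$. We have $1/4\le|z^*_t|\le1+1/(2m)$ and $|z^*_0|\ge1$. In particular $|g_0|$ is within $1/500$ of $1$.

We check the three conditions of Eq. 3. The two trajectories of Lemma 10 differ by at most $2\kappa\le\delta/500$, and each has norm between $1/5$ and $1.002$. This gives the first two conditions. For the third, apply Eq. 13 with $\lambda=\Gamma/T$. For $T\ge Kmd$,

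$$\frac1T\Big|P_d\int_0^\infty S_t\,dt\Big|\ge\frac1{|g_0|}\Big(\frac14-\frac{432\,\Gamma md}{T}-\kappa\Big)\ge\frac15 .$$

For Eq. 5, let $t/\Gamma\ge400\cdot1152\,d$. The right-hand side of Eq. 14 at time $t/\Gamma$ is then at least $e^{-m/400}/32\ge2\kappa$. If also $t\le T$, we obtain

$$|P_d\widetilde S_t|\ge\frac{1}{64\,e\,|g_0|}\exp\Big(-\frac{1152\,\Gamma md}{t}\Big),$$

which implies Eq. 5.

Suppose now that $m>d$ or $\delta=0$. Then $d\le KB$. Use Eq. 17 with the symmetric matrix $A_0=W-I$ and $g_0=u_0$. Both processes equal $e^{-t/T}u_{t/\Gamma}$, with $u_t$ defined by $G(p)=p$. The last sentence of Lemma 7 gives Eq. 3 and Eq. 5 in the same way, with $m=d$ and $\kappa=0$. ∎

## C Dissipative Networks and Arrival Times - Proof

*Proof of Theorem 3.* **The bound.** We use a weighted norm, as in Davies (1993), and apply it to the two processes together so that the antisymmetric terms almost cancel.

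Write $x_t=\widetilde S_t$ and $y_t=\overline S_t$. By dissipativity, both have norm at most $1$. Let $A_s$ and $A_a$ be the symmetric and antisymmetric parts of $A$. Let $\phi$ be the diagonal matrix equal to $\phi_\ell=\min(\ell/d,1)$ on layer $\ell$. Define the symmetric matrices

$$\Omega_s=\phi^2A_s-2\phi A_s\phi+A_s\phi^2,\qquad\Omega_a=\phi^2A_a-A_a\phi^2 .$$

Their blocks are $(\phi_\ell-\phi_{\ell'})^2(A_s)_{\ell\ell'}$ and $(\phi_\ell^2-\phi_{\ell'}^2)(A_a)_{\ell\ell'}$. These vanish unless $\ell'=\ell\pm1$. Bounding each of the two block diagonals separately gives $\|\Omega_s\|\le2/d^2$ and $\|\Omega_a\|\le4/d$.

Since $A_s$ is negative semidefinite,

$$\frac d{dt}|\phi x_t|^2\le x_t\cdot\Omega_sx_t+x_t\cdot\Omega_ax_t,\qquad\frac d{dt}|\phi y_t|^2\le y_t\cdot\Omega_sy_t-y_t\cdot\Omega_ay_t .$$

Adding the two inequalities,

$$\frac d{dt}\big(|\phi x_t|^2+|\phi y_t|^2\big)\le\frac4{d^2}+(x_t-y_t)\cdot\Omega_a(x_t+y_t)\le\frac4{d^2}+\frac{8\delta}d .$$

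Eq. 6 follows, because $\phi g=0$ and $|P_dv|\le|\phi v|$ for every $v$.

**The example.** If $\delta d<4$, then $\min(d,1/\delta)\ge d/4$, and the symmetric network at the end of Appendix B suffices. Otherwise let $\gamma=4/(\delta d)\in[1/d,1]$. On the ring of Appendix B.1, take the damped wave equation

$$A_0=\begin{pmatrix}0&-D^\top\\ D&-2\gamma I\end{pmatrix},\qquad g=\begin{pmatrix}u_0\\0\end{pmatrix},\qquad A=\frac{A_0}6-\frac IT .$$

For $T\ge2$ this is a dissipative layered network. Write $e^{tA_0}g=(u_t,v_t)$. Changing the sign of the second block turns $A_0$ into $A_0^\top$, so $e^{tA_0^\top}g=(u_t,-v_t)$.

The pair $(Du_t,Dv_t)$ solves the same dissipative equation as $(u_t,v_t)$, so $|Du_t|\le|Du_0|\le1/d$. From $v'=Du-2\gamma v$ and $v_0=0$ we get $|v_t|\le1/(2\gamma d)$. The two trajectories therefore differ by at most $1/(\gamma d)=\delta/4$. The mean of $u_t$ is conserved, so their norms lie in $[1/4,1]$. This gives the first two conditions of Eq. 3.

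Taking Laplace transforms, with $\lambda=6/T$,

$$\lambda\int_0^\infty e^{-\lambda t}u_t\,dt=\Big(I+\frac{\Delta}{\lambda(\lambda+2\gamma)}\Big)^{-1}u_0 .$$

This vector is within $144d^2\lambda(\lambda+2\gamma)$ of $\bar u$. Since $\gamma d\ge1$, that distance is at most $1/20$ when $T\ge K\gamma d^2=4Kd/\delta$. With Eq. 11, this gives the third condition. ∎

The second and third conditions of Eq. 3 were checked using only $\gamma\in[1/d,1]$. The choice $\gamma=1/d$ thus gives the network mentioned in Section 5. Its arrival time is $O(d)$, and its two processes are equal on the first block and opposite on the second.

*Proof of Corollary 4.* By Section 3.2, a network satisfying Eq. 3 has arrival time at most $5T$. The three upper bounds then follow from the symmetric network of Appendix B, from Theorem 3 and from Theorem 2, respectively.

The first two lower bounds follow from Eq. 6, since a layered network with symmetric $A$ is dissipative and has mismatch $0$.

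For the third, let $t$ be a finite arrival time. Theorem 1 gives $t+d\ge dB/(720\log900)$. Eq. 7 gives $t\ge d/(100e)$, so $t+d\le(1+100e)\,t$. Hence $t\ge c\,dB$. ∎
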